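# A Sign Argument for Objective Improvement in Discounted Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective improvement method of Dell'Erba, Dumas and Schewe solves a discounted payoff game by minimising a sequence of linear objectives over a fixed polyhedron. Its central theorem says that, in *sharp* (non-degenerate) and *improving* games, the method can make progress at the current corner or a neighbouring one until the game is solved. We derive this theorem from a single inequality about signs, without an auxiliary game or an appeal to determinacy. Only sharpness is needed, so the original randomisation of the objective can be dropped. The proof also shows that, in a sharp game, one edge switch suffices, and that it can be read off the multipliers of the linear program.

## 1 Introduction

In a discounted payoff game, two players push a token through a finite weighted graph. One wants the discounted sum of the weights to be large, and the other wants it to be small. Parity and mean-payoff games reduce to these games [Pur95, ZP96], which are classically solved by value iteration [Sha53] or strategy improvement [Pur95].

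Dell'Erba, Dumas and Schewe [DDS23, DDS26] proposed a method that treats both players alike. Each edge contributes an inequation, whose slack is called its *offset*. A joint strategy selects one edge per vertex, and a linear program minimises the sum of the selected offsets. If the minimum is positive, the strategy is replaced by a *better* one, meaning one with a smaller minimum.

Their result has two parts. (Statement numbers and comparisons of proofs refer to [DDS23].) The *stopping criterion*, their Theorem 1, says that the minimum is zero exactly when the game is solved. Most of the work lies in the *progress theorem*, their Theorem 2. Suppose that the game is sharp and improving, that the minimum is positive, and that no strategy does better at the current corner of the polyhedron. Then some strategy does better at a neighbouring corner. Its proof takes optimal strategies of a subgame, moves towards the value of that subgame, and then follows a simplex path. Their Theorems 3 and 4 reach all sharp games, almost surely, by multiplying the offsets by random factors.

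The contribution of this paper is a direct proof of progress. At an optimal corner of a sharp game, the objective is a constant plus a non-negative combination of the offsets that vanish there. This is a linear relation between offsets, and discounting forces such a relation to have coefficients of both signs at some vertex. The two edges that carry these signs are the ones to exchange.

We recover all four theorems, with progress holding for every sharp game and all positive factors. Games that are not sharp are handled, as in [DDS23], by perturbing their weights. The only result we use without proof is the existence of optimal corners in linear programming.

**Organisation of the Paper.** Section 2 fixes notation. Section 3 shows the argument on an example and relates it to earlier work. Section 4 recalls the algorithm and proves the stopping criterion. Section 5 contains the new proof of progress, and Section 6 discusses its limits.

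## 2 Preliminaries

A *discounted payoff game* (DPG) $\mathcal G=(V_{\min},V_{\max},E,w,\lambda)$ is played on a finite directed graph $(V,E)$ in which every vertex has a successor. Its $n$ vertices are divided between Min, who owns $V_{\min}$, and Max, who owns $V_{\max}$. Each edge $e$ has a weight $w_e\in\mathbb R$ and a discount factor $\lambda_e\in[0,1)$. A *play* is an infinite path $\rho=e_0e_1\ldots$, and its outcome is
$$\mathsf{out}(\rho)=\sum_{i\ge0}w_{e_i}\prod_{j<i}\lambda_{e_j}.$$

A *joint strategy* is a set $\sigma\subseteq E$ with exactly one edge leaving each vertex. We write $\mathsf{val}(\sigma)(v)$ for the outcome of the play that follows $\sigma$ from $v$. The strategy is *co-optimal* if neither player gains by deviating. That is, for every $v$, plays from $v$ in which Max keeps to $\sigma$ have outcome at least $\mathsf{val}(\sigma)(v)$, and those in which Min keeps to $\sigma$ have outcome at most $\mathsf{val}(\sigma)(v)$. In this case $\mathsf{val}(\sigma)$ is the *value* $\mathsf{val}(\mathcal G)$ of the game.

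**Offsets.** Fix arbitrary *offset factors* $\alpha_e>0$. The basic method uses $\alpha_e=1$. For $e=(v,v')$, let $s_e=\alpha_e$ if $v\in V_{\max}$ and $s_e=-\alpha_e$ if $v\in V_{\min}$. The *offset* of $e$ and the *objective* of $\sigma$ are the affine functions of $x\in\mathbb R^V$ given by
$$o_e(x)=s_e\bigl(x(v)-w_e-\lambda_e x(v')\bigr),\qquad f_\sigma(x)=\sum_{e\in\sigma}o_e(x).$$
We call $x$ a *solution* if $o_e(x)\ge0$ for all $e\in E$. Objectives are always minimised over the solutions, where they are non-negative. A joint strategy $\sigma'$ is *better* than $\sigma$ if $\min f_{\sigma'}<\min f_\sigma$.

**Corners.** An edge $e$ is *tight* at $x$ if $o_e(x)=0$. A *basis* is a set of $n$ edges whose offsets have linearly independent linear parts. A *corner* is a solution at which all edges of some basis are tight. Two corners are *neighbours* if they have such bases that differ in one edge.

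The game is *sharp* if exactly $n$ edges are tight at every corner. These edges are then the unique basis of that corner. Solutions, corners and sharpness do not depend on the factors $\alpha_e$.

We use the following textbook fact [BT97, Chapter 2]. If a finite system of non-strict linear inequations in $n$ variables is solvable and has rank $n$, then every affine function that is bounded below on its solutions attains its minimum at a corner.

## 3 Outline and Motivating Example

We take the two-vertex game from [DDS26, Section 3], with all $\alpha_e=1$. Min owns a vertex $p$ with a loop of weight $1$ and discount $\frac23$. Max owns a vertex $q$ with a loop of weight $0$ and discount $\frac13$, and an edge to $p$ of weight $0$ and discount $\frac23$. In this order, the offsets are
$$o_1=1-\tfrac13x(p),\qquad o_2=\tfrac23x(q),\qquad o_3=x(q)-\tfrac23x(p).$$

Let $\sigma$ consist of the two loops. At the corner $x=0$, edges 2 and 3 are tight. Using their offsets as coordinates, we get
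$$f_\sigma=o_1+o_2=1+\tfrac14o_2+\tfrac12o_3 .$$
Both coefficients are positive, so this corner is optimal and $\min f_\sigma=1$. Switching from edge 2 to edge 3 gains nothing at the corner itself. However, it subtracts $1$ from one coefficient and adds $1$ to the other:
$$f_{\sigma'}=o_1+o_3=1-\tfrac34o_2+\tfrac32o_3 .$$
The coefficient of $o_2$ was below $1$ and is now negative. Raising $o_2$ while keeping $o_3=0$ leads to the neighbouring corner $x(p)=3$, $x(q)=2$, where $f_{\sigma'}$ vanishes.

In general, we need a selected edge whose coefficient is below $1$ and whose source has another tight edge. Lemma 1 will provide it.

### 3.1 Comparison to earlier arguments

The table lists what the two proofs of progress use.

| | Proof in [DDS23] | Proof in Section 5 |
|---|---|---|
| new strategy | co-optimal in a subgame | read off the coefficients |
| facts about games | determinacy, optimality equations | only $0\le\lambda_e<1$ |
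| reaching a neighbour | convex combination, then a simplex path | one explicit ray |
| assumption on the game | sharp and improving | sharp |
| offset factors | random, with a genericity proof | arbitrary |

Kozachinskiy's polyhedral value iteration [Koz21] moves in the same polyhedron. It too finds its direction by solving an auxiliary game, played on the tight edges.

Our ingredients come from linear complementarity. Discounted and stochastic games give rise to P-matrix complementarity problems [GR05, SV07, JS08], and pivoting methods for these have been described directly on games [FJS09]. Lemma 1 is a diagonal dominance argument, and a game version of the fact that a P-matrix does not reverse the signs of a non-zero vector [FP62]. Applying such a fact to the difference between a vector and its multipliers follows the classical proof that, for row sufficient matrices, the Karush–Kuhn–Tucker points of the associated quadratic program solve the complementarity problem [CPV89]. Mangasarian [Man96] approached general complementarity problems through successive linear programs, which may stop at a stationary point.

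What we add is the use of this sign argument for objective improvement, and the switching rule that results.

## 4 General Objective Improvement

The method of [DDS23] is as follows.

> **Algorithm 1 (Objective Improvement).**
> 1. Choose any joint strategy $\sigma$.
> 2. Compute a corner $x$ that minimises $f_\sigma$.
> 3. If $f_\sigma(x)=0$, return $x$.
> 4. Replace $\sigma$ by a better joint strategy and go to Step 2.

Offsets are linked to outcomes by a standard telescoping sum. For every $x\in\mathbb R^V$ and every play $\rho=e_0e_1\ldots$ from $v$,
$$\mathsf{out}(\rho)=x(v)-\sum_{i\ge0}\frac{o_{e_i}(x)}{s_{e_i}}\prod_{j<i}\lambda_{e_j}.\tag{1}$$

The edges of $\sigma$ are all tight at $\mathsf{val}(\sigma)$, and by (1) this is the only such point. The system of inequations therefore has rank $n$. It is also solvable: if $x$ equals $K\ge0$ on $V_{\max}$ and $-K$ on $V_{\min}$, then $o_e(x)\ge\alpha_e((1-\lambda_e)K-|w_e|)$, which is non-negative for large $K$. So the corner in Step 2 exists.

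Step 3 is justified by the stopping criterion, which contains [DDS23, Theorem 1].

**Theorem 1.** *For a joint strategy $\sigma$ of any DPG and $x\in\mathbb R^V$, the following are equivalent:*

*(a) $x$ is a solution and $f_\sigma(x)=0$;*

*(b) $\sigma$ is co-optimal and $x=\mathsf{val}(\sigma)=\mathsf{val}(\mathcal G)$.*

*Proof.* Under (a), all edges of $\sigma$ are tight. If Max keeps to $\sigma$, only edges of Min contribute to the sum in (1), so $\mathsf{out}(\rho)\ge x(v)$. If Min keeps to $\sigma$, then likewise $\mathsf{out}(\rho)\le x(v)$. This gives (b).

Under (b), the edges of $\sigma$ are tight, so $f_\sigma(x)=0$. For any edge $e=(v,v')$, the play that takes $e$ and then follows $\sigma$ has outcome $x(v)-o_e(x)/s_e$. The owner of $v$ does not gain from this deviation, so $o_e(x)\ge0$. ∎

## 5 Choosing Better Strategies

We now turn to Step 4. The proofs in Sections 5.1 and 5.2 use only the definitions of Section 2.

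### 5.1 Relations between Offsets

Discounting enters the proof of progress only through the following lemma.

**Lemma 1.** *Let $z\in\mathbb R^E$ be non-zero, and suppose that $\sum_e z_eo_e$ is constant on $\mathbb R^V$. Then there are edges $e,e'$ with the same source such that $z_e>0>z_{e'}$.*

*Proof.* Suppose not. The sign of $s_e$ depends only on the source of $e$. For each vertex $v$, we can thus choose $d(v)\in\{-1,1\}$ such that $z_es_e\,d(v)=|z_es_e|$ for all edges $e$ leaving $v$. Then
$$\sum_e z_e\bigl(o_e(d)-o_e(0)\bigr)=\sum_{e=(v,v')}z_es_e\bigl(d(v)-\lambda_ed(v')\bigr)\ \ge\ \sum_e|z_es_e|(1-\lambda_e)\ >\ 0,$$
so the function is not constant. ∎

### 5.2 Progress in Sharp Games

Let $x$ be a corner of a sharp game, with basis $B$. The offsets $o_b$ with $b\in B$ are affine coordinates on $\mathbb R^V$ with origin $x$. Each objective therefore has a unique expansion
$$f_\sigma=f_\sigma(x)+\sum_{b\in B}y_b\,o_b.\tag{2}$$
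We put $y_e=0$ for $e\notin B$, and call the numbers $y_e$ the *multipliers* of $f_\sigma$ at $x$. The next observation is the usual simplex step.

**Observation 1.** *If all multipliers are non-negative, then $x$ minimises $f_\sigma$. Otherwise, some neighbour $x'$ of $x$ has $f_\sigma(x')<f_\sigma(x)$.*

*Proof.* The first claim is immediate from (2). If $y_b<0$, raise $o_b$ from $0$ and keep the other coordinates at $0$. By sharpness, the offsets outside $B$ are positive at $x$, so this ray starts with a segment of solutions of positive length. Along the ray, $f_\sigma$ decreases linearly. As $f_\sigma\ge0$ on solutions, the segment ends at a point $x'$ where some edge $h\notin B$ becomes tight. Since $o_h$ is not constant on the ray, $(B\setminus\{b\})\cup\{h\}$ is a basis. ∎

In [DDS23], a sharp game is called *improving* if, for every $\sigma$, each corner that does not minimise $f_\sigma$ has a neighbour where $f_\sigma$ is smaller. By Observation 1, every sharp game is improving for all positive offset factors. This contains [DDS23, Theorem 4], which gives the same conclusion almost surely for random factors.

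When the simplex step is no longer available, Lemma 1 tells us which edge to switch.

**Theorem 2.** *Let $\sigma$ be a joint strategy of a sharp DPG. Let $x$ be a corner that minimises $f_\sigma$, with basis $B$ and multipliers $y$, and suppose that $f_\sigma(x)>0$. Then there are edges $e\in\sigma$ and $e'\in B\setminus\sigma$ with the same source such that $y_e<1$.*

*For every such pair, $\sigma'=(\sigma\setminus\{e\})\cup\{e'\}$ is better than $\sigma$. More precisely:*

1. *if $e\notin B$, then $f_{\sigma'}(x)<f_\sigma(x)$;*
2. *if $e\in B$, then $f_{\sigma'}(x')<f_\sigma(x)$ for some neighbour $x'$ of $x$.*

*Proof.* By Observation 1, $y\ge0$. Put $z_e=1-y_e$ for $e\in\sigma$ and $z_e=-y_e$ otherwise. By (2), $\sum_ez_eo_e$ is the non-zero constant $f_\sigma(x)$. In particular $z\ne0$, so Lemma 1 gives edges $e,e'$ with the same source and $z_e>0>z_{e'}$. The first inequality forces $e\in\sigma$ and $y_e<1$, and hence $e'\notin\sigma$. The second forces $y_{e'}>0$, and hence $e'\in B$.

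For any pair as in the statement, $f_{\sigma'}=f_\sigma-o_e+o_{e'}$. If $e\notin B$, then $o_e(x)>0=o_{e'}(x)$, which proves Case 1. If $e\in B$, then $f_{\sigma'}(x)=f_\sigma(x)$, and the multiplier of $e$ in $f_{\sigma'}$ is $y_e-1<0$. Observation 1 proves Case 2. ∎

Finding the switch only requires the multipliers, which solve one $n\times n$ linear system.

The original progress theorem also lets one prescribe a set of edges from which the new strategy is taken. To state it, call $\sigma'$ a *local improvement* of $\sigma$ at $x$ if $f_{\sigma'}(x)<f_\sigma(x)$. Call an edge *stale* if its offset at $x$ equals that of the edge of $\sigma$ with the same source.

**Theorem 3.** *Let $\sigma$ be a joint strategy of a sharp DPG, and let $x$ be a corner that minimises $f_\sigma$. Suppose that $f_\sigma(x)>0$ and that $\sigma$ has no local improvement at $x$. Let $D$ be any set of stale edges that contains all tight edges and an outgoing edge of every vertex. Then there are a joint strategy $\sigma'\subseteq D$ and a neighbour $x'$ of $x$ with $f_{\sigma'}(x')<f_\sigma(x)$. In particular, $\sigma'$ is better than $\sigma$.*

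*Proof.* Choose a joint strategy $\tau\subseteq D$. Its edges are stale, so $f_\tau(x)=f_\sigma(x)$. If $x$ does not minimise $f_\tau$, take $\sigma'=\tau$ and use Observation 1. Otherwise, apply Theorem 2 to $\tau$ to obtain $\sigma'\subseteq\tau\cup B\subseteq D$. Case 1 would make $\sigma'$ a local improvement of $\sigma$, so Case 2 holds. ∎

This gives [DDS23, Theorem 2] for $\alpha_e=1$, and [DDS23, Theorem 3] for general factors. The condition $f_\sigma(x)>0$ is the standing assumption of Section 5.3 of that paper; without it, no better strategy exists.

### 5.3 Making Games Sharp

For completeness, we include the reduction to sharp games. It is a condensed form of the perturbation argument in [DDS23, Section 5.4].

Let $\lambda^*=\max_e\lambda_e$. The *gap* $\gamma$ is the least value of $-\min_e o_e(\mathsf{val}(\sigma))$ over all $\sigma$ that are not co-optimal, where offsets are taken with $\alpha_e=1$. It is positive by Theorem 1. If all joint strategies are co-optimal, put $\gamma=1$.

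**Lemma 2.** *Let $0<\varepsilon\le(1-\lambda^*)\gamma/3$, and obtain $\mathcal G'$ from $\mathcal G$ by changing each weight by at most $\varepsilon$. Then every co-optimal strategy of $\mathcal G'$ is co-optimal in $\mathcal G$. If the changes are independent and uniform on $(-\varepsilon,\varepsilon)$, then $\mathcal G'$ is almost surely sharp.*

*Proof.* Neither claim depends on the factors, so let $\alpha_e=1$. Each entry of $\mathsf{val}(\sigma)$ changes by at most $\varepsilon/(1-\lambda^*)$. Hence $o_e(\mathsf{val}(\sigma))$ changes by at most
$$\varepsilon+\frac{(1+\lambda^*)\varepsilon}{1-\lambda^*}=\frac{2\varepsilon}{1-\lambda^*}<\gamma .$$
A strategy that is not co-optimal in $\mathcal G$ thus keeps a negative offset, and by Theorem 1 it is not co-optimal in $\mathcal G'$.

For each set $C$ of $n+1$ edges, fix a non-trivial linear dependence $(c_e)_{e\in C}$ between the linear forms $x(v)-\lambda_ex(v')$ of its edges $e=(v,v')$. If all edges of $C$ are tight at one point, the new weights satisfy $\sum_{e\in C}c_ew'_e=0$. So $\mathcal G'$ is sharp unless $w'$ lies on one of finitely many hyperplanes. ∎

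**Corollary 1.** *On every DPG, Step 4 of Algorithm 1 is possible whenever it is reached, and the algorithm terminates with $\mathsf{val}(\mathcal G)$. On a sharp DPG, Step 4 can always be carried out by the single switch of Theorem 2.*

*Proof.* Since $\min f_\sigma$ strictly decreases, none of the finitely many joint strategies is visited twice. By Theorem 1, the algorithm can only return the value, and does so with a co-optimal $\sigma$. It remains to show that Step 4 is possible.

For sharp games, this is Theorem 2. Sharp games therefore have co-optimal strategies, and by Lemma 2 so do all games. By Theorem 1, a co-optimal strategy is better than any $\sigma$ with $\min f_\sigma>0$. ∎

An arbitrary game can thus almost surely be solved by single switches: run the algorithm on $\mathcal G'$, and evaluate the final strategy in $\mathcal G$.

## 6 Discussion

In sharp games, the progress of objective improvement rests on Lemma 1 and one simplex step. The subgame lemma [DDS23, Lemma 2] is no longer needed. That lemma also applies to degenerate games, where it may switch several edges at once, and we have not reproved it in that setting.

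A single switch can indeed fail without sharpness. Let all $\alpha_e=1$, and let Max own a vertex $u$ with a loop of weight $0$ and discount $0$. Let Min own $p_1,p_2,p_3$, each with a loop of weight $1$ and discount $0$, and an edge to $u$ of weight $0$ and discount $\frac12$. Every solution has $x(p_i)\le x(u)/2$. A strategy that uses the loops at two vertices $p_i\ne p_j$ therefore has objective at least
$$x(u)+\bigl(1-x(p_i)\bigr)+\bigl(1-x(p_j)\bigr)\ge2 .$$
The strategy of all four loops attains $2$ at $x(u)=2$, $x(p_1)=x(p_2)=x(p_3)=1$. Its minimum is positive, yet no single switch gives a better strategy.

Our argument bounds the number of iterations only by the number of joint strategies. Theorem 2 leaves a choice between eligible switches, and it would be interesting to know whether some rule for this choice gives a better bound.
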